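# The limits of the multiplicative inequality for concentration functions of convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Götze and Zaitsev bounded the concentration function of a convolution $HF^n$ on the line by a small multiple of the concentration function of $H$ at a larger argument. We find the best multiplier that can be deduced from the orders of magnitude of the truncated second moments of the symmetrized summands. Up to absolute constants, in front and in the exponents, it is a product of factors $(1+e^{-\lambda_k})/2$, one for each dyadic scale. The extremal examples are carried by zero and the numbers $\pm2^j$. For powers of a fixed non-degenerate distribution, we also find the best rate of decay that a lower bound on the tails can guarantee, and we characterize the distributions for which the Götze–Zaitsev rate has the exact order.

## 1. Introduction

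We begin with notation. The class of probability distributions on the real line is $\mathfrak F$, the law of a random variable $\xi$ is $\mathcal L(\xi)$, and $E$ is the unit mass at zero. Measures are multiplied by convolution. For $F\in\mathfrak F$, we write $\widehat F$ for its characteristic function and $\widetilde F$ for the law of the difference of two independent variables with law $F$. Put
$$
Q(F,b)=\sup_x F\{[x,x+b]\},\qquad K(F,x)=x^{-2}\int_{|y|\le x}y^2\,F\{dy\},
$$
$$
D(F,x)=K(F,x)+F\{|y|>x\}=\int\min\{y^2x^{-2},1\}\,F\{dy\}.
$$
The letter $c$ stands for positive absolute constants, and $c(\cdot)$ for positive quantities determined by the indicated arguments. Both may change at each occurrence. We write $A\asymp B$ when $A/B$ is bounded away from zero and infinity.

The classical inequalities of Kolmogorov (1958), Rogozin (1961), Esseen (1968) and Kesten (1969) use the spread of each summand at one scale. See Kurauskas (2026) for recent optimal bounds of this type. For stochastically compact sums, the order of $Q(F^n,b)$ was found by Hall (1983) and by Griffin, Jain and Pruitt (1984).

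Götze and Zaitsev (1998, 2000), cited below as GZ, combined two scales without any regularity assumption. Let $F=(1-p)U+pV$, where $U,V\in\mathfrak F$, $0<p<1$, and $U$ has mean zero and variance $\sigma^2>0$. For $H\in\mathfrak F$ and $b\ge\sigma^{-2}\int|y|^3\,U\{dy\}$, Corollary 1 of GZ (2000) gives
$$
Q(HF^n,b)\le\frac{c\,b}{\sigma\sqrt{n(1-p)}}\;Q(H,\sigma\sqrt n).\tag{1.1}
$$
Their Corollary 3 deduces that, for every non-degenerate $F$,
$$
Q(F^n,1)\le\frac{c(F)}{n\sqrt{D(\widetilde F,\sqrt n)}}.\tag{1.2}
$$

These bounds use the sizes of the summands and nothing about their arithmetic structure. Our purpose is to determine how far bounds of this kind can be improved.

For $F_1,\dots,F_n\in\mathfrak F$, $a,b>0$ and $0\le m\le\infty$, set
$$
W=F_1\cdots F_n,\qquad \Lambda(x)=\sum_{i=1}^nK(\widetilde F_i,x),\qquad
\Pi_m(a,b)=\prod_{k=1}^m\frac{1+\exp\{-a\Lambda(2^kb)\}}2 .
$$

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for all $H,F_1,\dots,F_n\in\mathfrak F$, all $b>0$ and all integers $m\ge1$,*
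$$
Q(HW,b)\le c\,\Pi_m(\gamma,b)\,Q(H,2^mb).\tag{1.3}
$$
*In particular,*
$$
Q(W,b)\le c\,\Pi_\infty(\gamma,b).\tag{1.4}
$$

The constant $c$ does not depend on the number of scales. To compare (1.3) with (1.1), take $F_i=F$ and $b$ so large that $b^2K(\widetilde U,b)\ge\sigma^2$. Then $\Lambda(x)\ge n(1-p)^2\sigma^2x^{-2}$ for $x\ge b$, and the choice $2^mb\asymp\sigma\sqrt n$ gives (1.1) up to a factor $c(p)$. Theorem 1 allows one to continue beyond this scale. For instance, if $K(\widetilde F,2^k)\asymp k^{-\beta}$ with $\beta>1$, then (1.4) gives $Q(F^n,1)\le c\exp\{-c(F)n^{1/\beta}\}$. The right side of (1.2) is never smaller than $c(F)/n$.

The next theorem shows that one can go no further. Let $\mathfrak D$ consist of the symmetric distributions on $\{0\}\cup\{\pm2^j:j\in\mathbf Z\}$ with mass at least $3/4$ at zero. Given $F\in\mathfrak F$, let $\mathcal L(Z)=\widetilde F$. Obtain $Z^*$ by keeping the sign of $Z$ and rounding $|Z|$ up to an integer power of two, with $Z^*=0$ if $Z=0$. Define
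$$
F^\circ=\tfrac34E+\tfrac14\mathcal L(Z^*)\in\mathfrak D .
$$

**Theorem 2.** *For every $F\in\mathfrak F$ and $j\in\mathbf Z$,*
$$
\tfrac38K(\widetilde F,2^j)\le K\big(\widetilde{F^\circ},2^j\big)\le4K(\widetilde F,2^j).\tag{1.5}
$$
*If $F_1,\dots,F_n\in\mathfrak D$ and $b$ is an integer power of two, then for each integer $m\ge1$ there is $H\in\mathfrak F$ with*
$$
Q(HW,b)\ge\tfrac1{11}\,\Pi_m(27,b)\,Q(H,2^mb).\tag{1.6}
$$
*Under the same assumptions,*
$$
Q(W,b)\ge\tfrac15\,\Pi_\infty(27,b).\tag{1.7}
$$

Thus, let $F_1,\dots,F_n$ be arbitrary, let $b$ be a power of two, and suppose that the numbers $K(\widetilde F_i,2^j)$ are known only within a factor of four. This information cannot distinguish $F_i$ from $F_i^\circ$. Hence no multiplier deduced from it can be smaller than $\frac1{11}\Pi_m(108,b)$.

We do not determine the best constants in the exponents. For identical summands, changing them amounts to multiplying $n$ by a constant, and we obtain a comparison principle.

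**Corollary 1.** *There is an absolute positive integer $N$ such that, for all $F\in\mathfrak F$, $n\ge1$ and $b>0$,*
$$
Q(F^{Nn},b)\le c\,Q\big((F^\circ)^n,b\big).
$$

The bound (1.2) needs less information than (1.4), since a lower estimate of the tails suffices to apply it. We now find the best bound with this property. For non-degenerate $F$, one has
$$
c(F)\,D(F,x)\le D(\widetilde F,x)\le4D(F,x),\qquad x\ge1\tag{1.8}
$$
(see Section 2), so symmetrization is immaterial here. Put
$$
R_n(F)=\min_{x\ge1}\,x\,\big(1+nD(F,x)\big).
$$

**Theorem 3.** *Let $F\in\mathfrak F$ be non-degenerate.*

*(a) If $b>0$ and $K(\widetilde F,b)>0$, then*
$$
Q(F^n,b)\le\frac{c\,b}{\sqrt{K(\widetilde F,b)}\;\min_{x\ge b}x\big(1+nD(\widetilde F,x)\big)}.\tag{1.9}
$$
*Consequently,*
$$
Q(F^n,1)\le c(F)/R_n(F).\tag{1.10}
$$

*(b) If $r_n>0$ and $\liminf r_nR_n(F)=0$, then there is a symmetric non-degenerate $G\in\mathfrak F$ such that*
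$$
G\{|y|>x\}\ge F\{|y|>x\}\quad\text{for all }x\ge0\tag{1.11}
$$
*and $\limsup Q(G^n,1)/r_n=\infty$.*

Condition (1.11) implies $R_n(G)\ge R_n(F)$. Therefore $Q(G^n,1)=O(r_n)$ holds for every non-degenerate $G$ satisfying (1.11) if and only if $1/R_n(F)=O(r_n)$.

The inequality (1.10) contains (1.2). Indeed, $D(F,x)$ is non-increasing, while
$$
v(x)=x^2D(F,x)=\int\min\{y^2,x^2\}\,F\{dy\}
$$
is non-decreasing. So $x(1+nD(F,x))$ is at least $n\sqrt{v(1)D(F,\sqrt n)}$ for $1\le x\le\sqrt n$, and at least $2\sqrt{nv(x)}\ge2n\sqrt{D(F,\sqrt n)}$ for $x\ge\sqrt n$.

If $F\{|y|>x\}\asymp x^{-\alpha}$ with $0<\alpha<2$, then $1/R_n(F)\asymp n^{-\min\{1,1/\alpha\}}$, whereas (1.2) gives $n^{-1+\alpha/4}$. For such power minorants with $1<\alpha<2$, the exponent $1/\alpha$ is due to Deshouillers, Freiman and Yudin (1999, 2001), who treated integer summands under an aperiodicity condition. Deshouillers and Sutanto (2005) showed by examples that their theorem does not extend to tails heavier than Cauchy. These are the closest predecessors of Theorem 3, which covers arbitrary minorants. We also mention Zaitsev (2011), who showed that infinite moments cannot force any prescribed improvement of the rate $o(n^{-1/2})$.

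Theorem 3 also identifies the distributions for which (1.2) cannot be improved.

**Corollary 2.** *For non-degenerate $F\in\mathfrak F$, the two sides of (1.2) have the same order as $n\to\infty$ if and only if*
$$
v\big(x\sqrt{v(x)}\big)=O\big(v(x)\big),\qquad x\to\infty.\tag{1.12}
$$

For example, if $v(x)\asymp\exp\{(\log x)^\beta\}$ with $0<\beta<1$, the order in (1.2) is exact precisely when $\beta\le1/2$.

Our proofs use three standard devices: reduction to two-point summands, exponential tilting, and compound Poisson majorants. For the last, see Arak and Zaitsev (1988). The idea of multiplying bounds from different scales comes from GZ. Bhattacharya, Crane and Johnston (2025) apply it over many scales to Rademacher sums, with a constant factor and a remainder at each step, and use steps equal to powers of two for lower bounds. The main point in Theorem 1 is to avoid losses at each step. We achieve this by alternating between two smoothed versions of $Q$. Measures on geometric progressions are also a classical source of examples for Lévy processes (Sato (1999), Section 27). The construction for Theorem 3(b) uses widely separated atoms, in the spirit of Shepp (1964).

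## 2. Proofs

Write $\varphi(u)=(1+e^{-u})/2$. For a finite measure $M$ on $(0,\infty)$, let $P_M$ be the symmetric compound Poisson distribution with
$$
\widehat P_M(t)=e^{-\psi_M(t)},\qquad\psi_M(t)=\int(1-\cos ty)\,M\{dy\}.
$$

**Lemma 1.** *Put $\lambda_k=4^{-k}\int_{y\le2^k}y^2\,M\{dy\}$. There is an absolute constant $\gamma_0>0$ such that, for all integers $m\ge1$,*
$$
Q(P_M,1)\le c\,Q(P_M,2^m)\prod_{k=1}^m\varphi(\gamma_0\lambda_k).
$$

We shall use the elementary inequalities
$$
Q(FH,b)\le Q(F,b),\qquad Q(F,b_1)\le(1+b_1/b_2)\,Q(F,b_2),\tag{2.1}
$$
and the inequality of Esseen (1968),
$$
Q(F,b)\le c\,b\int_0^{1/b}|\widehat F(t)|\,dt.\tag{2.2}
$$
By homogeneity, (2.2) holds for all finite positive measures.

The function $T(x)=\max\{1-|x|,0\}$ has Fourier transform $\widehat T(t)=4t^{-2}\sin^2(t/2)\ge0$, and
$$
\int T(x/b)\,P\{dx\}=\frac b{2\pi}\int\widehat T(bt)\,\widehat P(t)\,dt,\qquad P\in\mathfrak F.\tag{2.3}
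$$
The left side is at most $2Q(P,b)$. So if $\widehat P\ge0$, then (2.2) and (2.3) give, with absolute constants,
$$
Q(P,b)\asymp\int T(x/b)\,P\{dx\}\asymp b\int_0^{1/b}\widehat P(t)\,dt.\tag{2.4}
$$

*Proof of Lemma 1.* Let $P=P_M$ and
$$
I_k=2^k\int_0^{2^{-k}}\widehat P(t)\,dt,\qquad q_k=\int T(2^{-k-2}x)\,P\{dx\}.
$$
By (2.1) and (2.4), both quantities are of order $Q(P,2^k)$. Fix an absolute constant $A\ge1$ with $A^{-1}\le q_k/I_k\le A$.

*Step 1: a bound for large $\lambda_k$.* Let $M'$ be the restriction of $M$ to $(0,2^k]$. Put $P''=P_{M-M'}$ and $\tau=2^{-k}(1+\lambda_k)^{-1/2}$. Since $z^2/3\le1-\cos z\le z^2/2$ for $|z|\le2$, we have $\psi_{M'}\ge\lambda_k/3$ on $[2^{-k},2^{1-k}]$ and $\psi_{M'}\le1/2$ on $[0,\tau]$. Applying (2.4) to $P''$ twice, we get
$$
\begin{aligned}
I_{k-1}-\tfrac12I_k&\le e^{-\lambda_k/3}\,2^{k-1}\int_0^{2^{1-k}}\widehat{P''}(t)\,dt
\le c\,e^{-\lambda_k/3}\,Q(P'',1/\tau)\\
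&\le c\,e^{-\lambda_k/3}\,\tau^{-1}\int_0^\tau\widehat{P''}(t)\,dt
\le c\,e^{-\lambda_k/3}\sqrt{1+\lambda_k}\;I_k .
\end{aligned}
$$
Hence there is an absolute constant $L\ge4$ such that
$$
I_{k-1}\le\varphi(\lambda_k/4)\,I_k\qquad\text{if }\lambda_k\ge L.\tag{2.5}
$$

*Step 2: a bound for all $\lambda_k$.* Choose $\theta\in[0,1]$ with $\theta\lambda_k=\min\{\lambda_k,1/3\}$. Now let $M'$ be $\theta$ times the restriction of $M$ to $(0,2^k]$. Put $\delta=2^{k+1}$, and let $\mathcal L(\delta\eta)=P_{M'}$.

The variable $\eta$ is symmetric, has variance $s=\theta\lambda_k/4\le1/12$, and has fourth cumulant at most $s/4$. Therefore $\mathbf E\eta^4\le s/4+3s^2\le s/2$, and
$$
\mathbf E\,\eta\,\mathbf I\{0\le\eta\le1\}\ge\tfrac12\mathbf E(\eta^2-\eta^4)\ge s/4 .
$$
The function $g(y)=T(y/2)-T(y)$ is even and non-negative. For $x,u\in[0,1]$,
$$
g(x+u)=\tfrac12\min\{x+u,\,2-x-u\}\ge\tfrac12u(1-x).
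$$
By symmetry, it follows that $\mathbf Eg(x+\eta)\ge sT(x)/8$ for every real $x$. Consequently,
$$
q_k-q_{k-1}=\int\mathbf Eg(x/\delta+\eta)\,P_{M-M'}\{dx\}\ge\frac s8\int T(x/\delta)\,P_{M-M'}\{dx\}\ge\frac s8\,q_{k-1}.
$$
The last inequality uses (2.3) and $\widehat P_{M-M'}\ge\widehat P$. Thus
$$
q_{k-1}\le\big(1+\tfrac1{96}\min\{3\lambda_k,1\}\big)^{-1}q_k.\tag{2.6}
$$

*Step 3: combining the bounds.* Fix an integer $r\ge1$ with $A^2(3/4)^r\le1$. Since $\varphi(u)\ge1-u/2$, we can choose an absolute $\gamma_0\in(0,1/4]$ such that
$$
\varphi(\gamma_0\lambda)\ge\big(1+\tfrac1{96}\min\{3\lambda,1\}\big)^{-1}\ge\tfrac{96}{97}\qquad\text{for }0\le\lambda\le4^rL.\tag{2.7}
$$

Consider the maximal runs of consecutive indices $k\in\{1,\dots,m\}$ with $\lambda_k\ge L$. Call a run a *block* if it contains $m$ or has at least $r$ elements. Note that $\lambda_k\le4\lambda_{k+1}$ for all $k$. If a run ends at $j<m$, then $\lambda_{j+1}<L$, and so
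$$
\lambda_k\le4^rL\qquad\text{for }j-r<k\le j.\tag{2.8}
$$
In particular, $\lambda_k\le4^rL$ for every $k\in\{1,\dots,m\}$ outside the blocks. For these indices, (2.6) and (2.7) give $q_{k-1}\le\varphi(\gamma_0\lambda_k)q_k$.

For a block $\{l+1,\dots,j\}$, the inequality (2.5) gives
$$
q_l\le A^2q_j\prod_{k=l+1}^j\varphi(\lambda_k/4).
$$
Each factor is at most $\varphi(\gamma_0\lambda_k)$. If $j<m$, then (2.7) and (2.8) show that each of the last $r$ factors satisfies
$$
\varphi(\lambda_k/4)\le\varphi(1)<\tfrac34\cdot\tfrac{96}{97}\le\tfrac34\,\varphi(\gamma_0\lambda_k).
$$
These $r$ gains absorb $A^2$. The factor $A^2$ therefore survives only for a block containing $m$. Multiplying the estimates, we obtain
$$
q_0\le A^2q_m\prod_{k=1}^m\varphi(\gamma_0\lambda_k).\qquad\square
$$

*Proof of Theorem 1.* By scaling, we may take $b=1$. Put $B=2^m$ and $h=B^{-1}(1+\Lambda(B))^{-1/2}$.

Let $X_i,X_i',\varepsilon_i$ be jointly independent, where $X_i,X_i'$ have law $F_i$ and the $\varepsilon_i$ are symmetric signs. With $Z_i=X_i-X_i'$, the variable $(X_i+X_i')/2+\varepsilon_i|Z_i|/2$ has law $F_i$.

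Condition on all the pairs $(X_i,X_i')$. Put $a_i=\frac12|Z_i|\,\mathbf I\{|Z_i|\le B\}$, and let $G$ be the conditional law of $\sum\varepsilon_ia_i$. The Fourier transform of the measure $e^{hy}G\{dy\}$ has modulus
$$
\chi(t)=\prod_{i=1}^n\big(1-\sin^2(a_it)+\sinh^2(a_ih)\big)^{1/2}.
$$
Put $J=\int_0^1\chi(t)\,dt$. By (2.2), $G\{[x,x+1]\}\le cJe^{-hx}$ for all $x$. Since $G$ is symmetric and $h\le1$, we may replace $e^{-hx}$ by $e^{-h|x|}$. Integration with respect to $H$ yields
$$
Q(HG,1)\le cJ\,Q(H,B)\sum_{l\ge0}e^{-hBl}\le cJ\sqrt{1+\Lambda(B)}\;Q(H,B).
$$
By (2.1), restoring the summands with $|Z_i|>B$ and the shift cannot increase the conditional concentration function. Hence
$$
Q(HW,1)\le c\sqrt{1+\Lambda(B)}\;Q(H,B)\,\mathbf EJ.\tag{2.9}
$$

Let $M$ be the restriction of $\frac14\sum\mathcal L(|Z_i|)$ to $(0,B]$. Then $\lambda_k=\Lambda(2^k)/4$ for $k\le m$. We use independence, the bound $\sqrt{1+u}\le1+u/2$, and the bound $\sinh^2u\le2u^2$ for $|u|\le1/2$. They give
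$$
\mathbf E\chi(t)\le\exp\Big\{-\tfrac12\sum_i\mathbf E\sin^2(a_it)+h^2\sum_i\mathbf Ea_i^2\Big\}\le e^{1/4}\,\widehat P_M(t).
$$
With $\gamma=\gamma_0/4$, it follows from (2.4) and Lemma 1 that
$$
\mathbf EJ\le c\,Q(P_M,1)\le c\,\Pi_m(\gamma,1)\,Q(P_M,B).
$$
Finally, $\psi_M(t)\ge t^2B^2\Lambda(B)/12$ for $0\le t\le1/B$. So (2.2) gives $Q(P_M,B)\le c(1+\Lambda(B))^{-1/2}$. Substitution in (2.9) proves (1.3). Taking $H=E$ and letting $m\to\infty$ proves (1.4). $\square$

*Proof of Theorem 2.* Let $Y,Y'$ be independent with law $G\in\mathfrak D$, and let $x$ be an integer power of two. If $0<|Y-Y'|\le x$, then either $|Y|,|Y'|\le x$, or $\{Y,Y'\}=\pm\{x,2x\}$. In both cases,
$$
(Y-Y')^2\le2Y^2\,\mathbf I\{|Y|\le x\}+2Y'^2\,\mathbf I\{|Y'|\le x\}.
$$
This proves the upper bound in
$$
\tfrac32K(G,x)\le K(\widetilde G,x)\le4K(G,x).\tag{2.10}
$$
The lower bound comes from the events on which exactly one of $Y,Y'$ vanishes.

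In the definition of $F^\circ$, we have $|Z|\le|Z^*|\le2|Z|$, and $|Z^*|\le x$ if and only if $|Z|\le x$. Thus $\frac14K(\widetilde F,x)\le K(F^\circ,x)\le K(\widetilde F,x)$. Together with (2.10), this gives (1.5).

Now let $F_i\in\mathfrak D$. Scaling by a power of two, we may assume that $b=1$. Put $\mu_j=\sum_iF_i\{|y|=2^j\}$, and let $\|z\|$ be the distance from $z$ to $\mathbf Z$. Since $\widehat F_i\ge1/2$, we have $\widehat F_i\ge\exp\{-2(1-\widehat F_i)\}$. Therefore
$$
\widehat W(2\pi u)\ge\exp\Big\{-4\pi^2\sum_{j\in\mathbf Z}\mu_j\|2^ju\|^2\Big\}.\tag{2.11}
$$

Let $\mathcal U=2^{-m}\mathbf Z\cap[0,1/2)$. Expand $u\in\mathcal U$ in binary as $u=\sum_{k\in\mathbf Z}u_k2^{-k}$, with $u_k=0$ for $k\le1$ and for $k>m$. Put $\xi_k=|u_k-u_{k+1}|$. Then $\xi_k=0$ unless $1\le k\le m$. The map $u\mapsto(\xi_1,\dots,\xi_m)$ is a bijection from $\mathcal U$ onto the vectors in $\{0,1\}^m$ with even sum.

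Fix $j\in\mathbf Z$. If $\xi_k=0$ for all $k>j$, then $2^ju$ is an integer. Otherwise, let $k>j$ be the first index with $\xi_k=1$. The fractional part of $2^ju$ begins with $k-j$ equal digits, so $\|2^ju\|\le2^{j-k}$. In either case $\|2^ju\|^2\le\sum_{k>j}4^{j-k}\xi_k$. By (2.10),
$$
\sum_j\mu_j\|2^ju\|^2\le\sum_{k=1}^m\xi_k\sum_{i=1}^nK(F_i,2^k)\le\frac23\sum_{k=1}^m\xi_k\Lambda(2^k).
$$
Put $z_k=\exp\{-27\Lambda(2^k)\}$. As $8\pi^2/3<27$, the bound (2.11) gives $\widehat W(2\pi u)\ge\prod_k z_k^{\xi_k}$. Summing over the vectors with even sum, we find
$$
2^{-m}\sum_{u\in\mathcal U}\widehat W(2\pi u)\ge\frac12\prod_{k=1}^m\frac{1+z_k}2+\frac12\prod_{k=1}^m\frac{1-z_k}2\ge\frac12\,\Pi_m(27,1).\tag{2.12}
$$

Let $A_m=[-1/2,1/2]+2^m\mathbf Z$. Its indicator dominates the periodic function $\sum_lT(2(x-2^ml))$. This function has an absolutely convergent Fourier series, with coefficient $2^{-m-1}\widehat T(\pi u)\ge0$ at the frequency $2\pi u$, $u\in2^{-m}\mathbf Z$. Moreover, $\widehat W\ge0$, and $\widehat T(\pi u)\ge8/\pi^2>4/5$ on $\mathcal U$. Keeping only the terms with $u\in\mathcal U$ and using (2.12), we obtain
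$$
W\{A_m\}\ge\tfrac15\,\Pi_m(27,1).\tag{2.13}
$$
The sets $A_m$ decrease to $[-1/2,1/2]$, so (1.7) follows.

To prove (1.6), let $H_N$ be uniform on $\{2^ml:l\in\mathbf Z,\ |l|\le N\}$, $N\ge1$. Then $Q(H_N,2^m)=2/(2N+1)$, while
$$
(2N+1)\,(H_NW)\{[-1/2,1/2]\}\to W\{A_m\},\qquad N\to\infty .
$$
By (2.13), the inequality (1.6) holds with $H=H_N$ for large $N$. $\square$

*Proof of Corollary 1.* By (2.1), it suffices to consider $b$ equal to a power of two. Take $N\ge108/\gamma$. Apply (1.4) to $F^{Nn}$ and (1.7) to $(F^\circ)^n$, and compare the two products factor by factor using (1.5). $\square$

The next lemma shows that (1.4) contains the bound $c\big(\sum_iD(\widetilde F_i,b)\big)^{-1/2}$ of Esseen (1968).

**Lemma 2.** *For $a,b>0$,*
$$
\Pi_\infty(a,b)\le\Big(1+\frac a3\sum_{i=1}^nD(\widetilde F_i,b)\Big)^{-1/2}.
$$

*Proof.* Put $u_k=a\Lambda(2^kb)$ and $s_k=\sum_{j\ge k}u_j$. For every real $z$,
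$$
\tfrac13\min\{z^2,1\}\le\sum_{k\ge1}4^{-k}z^2\,\mathbf I\{|z|\le2^k\}\le\tfrac43 .
$$
Hence $\frac a3\sum_iD(\widetilde F_i,b)\le s_1<\infty$. Also $u_{k+1}\ge u_k/4$, so $s_{k+1}\ge u_k/3$. Using $e^{-u}\le(1+u)^{-1}$, we get
$$
\varphi(u_k)^2\le\Big(\frac{2+u_k}{2+2u_k}\Big)^2\le\frac{3+u_k}{3+4u_k}\le\frac{1+s_{k+1}}{1+s_k}.
$$
The product of the right sides over $k\ge1$ equals $(1+s_1)^{-1}$. $\square$

*Proof of Theorem 3.* We first verify (1.8). The upper bound follows from
$$
\min\{(y+z)^2,x^2\}\le2\min\{y^2,x^2\}+2\min\{z^2,x^2\}.
$$
For the lower bound, let $X,X'$ be independent with law $F$, and choose $a$ with $\mathbf P\{|X'|\le a\}\ge1/2$. Apply the same inequality to $X=(X-X')+X'$ on this event. It gives $v(x)\le4x^2D(\widetilde F,x)+2a^2$. It remains to note that $x^2D(\widetilde F,x)\ge D(\widetilde F,1)>0$ for $x\ge1$.

(a) Here $\Lambda(x)=nK(\widetilde F,x)$. Put
$$
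f(x)=1+nD(\widetilde F,x),\qquad w(x)=x^2f(x),
$$
$$
\rho=\min_{x\ge b}xf(x),\qquad w_0=\tfrac14K(\widetilde F,b)\,\rho^2 .
$$
We claim that
$$
\Lambda(y)\,w(y)\ge w_0\qquad\text{for all }y\ge b.\tag{2.14}
$$

Suppose first that $f(b)\ge2f(y)$. By continuity, $f(x)=2f(y)$ for some $x\in[b,y]$. The mass of $\widetilde F$ outside $[-y,y]$ contributes equally to $f(x)$ and $f(y)$, so
$$
x^2f(y)=x^2\big(f(x)-f(y)\big)\le y^2\Lambda(y).
$$
Thus $\Lambda(y)w(y)\ge x^2f(y)^2\ge\rho^2/4\ge w_0$.

Suppose instead that $f(b)<2f(y)$. Since $f(b)\le2n$, we have
$$
y^2\Lambda(y)\ge b^2\Lambda(b)\ge\tfrac12b^2K(\widetilde F,b)f(b).
$$
Multiplication by $f(y)>f(b)/2$ again gives (2.14).

Put $x_k=2^kb$ and $\Lambda_k=\Lambda(x_k)$. Let $m\ge0$ be the least integer with $w(x_m)\ge w_0$. Observe that
$$
f(x_k)\le(1+\Lambda_k)\big(1+n\widetilde F\{|y|>x_k\}\big).
$$
If $m\ge1$, then (2.14) and summation of geometric series give
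$$
\sum_{k=0}^{m-1}\frac{w_0}{\Lambda_k(1+\Lambda_k)}\le\sum_{k=0}^{m-1}x_k^2\big(1+n\widetilde F\{|y|>x_k\}\big)\le\tfrac43\,w(x_{m-1})<\tfrac43\,w_0 .
$$
Since $u(1+u)e^{-\gamma u}\le c$ for $u\ge0$, it follows that $\sum_{k=0}^{m-1}e^{-\gamma\Lambda_k}\le c$. Hence $\Pi_m(\gamma,b)\le c\,2^{-m}$, and this is also true for $m=0$. By (1.4) and Lemma 2,
$$
Q(F^n,b)\le c\,\Pi_m(\gamma,b)\,\Pi_\infty(\gamma,x_m)\le\frac{c\,2^{-m}}{\sqrt{f(x_m)}}=\frac{c\,b}{\sqrt{w(x_m)}}\le\frac{c\,b}{\sqrt{w_0}} .
$$
This is (1.9). To obtain (1.10), fix $b\ge1$ with $K(\widetilde F,b)>0$ and apply (1.8).

(b) Let $X$ have law $F$. Put $N_0=1$ and $n_0=0$. For $l=1,2,\dots$, choose $n_l>n_{l-1}$ with
$$
r_{n_l}R_{n_l}(F)\le l^{-1}N_{l-1}^{-3}.
$$
Let $y_l\ge1$ attain the minimum defining $R_{n_l}(F)$, and put $x_l=N_{l-1}y_l$. Then choose $N_l>2x_l$ with $\mathbf P\{|X|>N_l\}\le1/(4n_l)$. The intervals $(x_l,N_l]$ are disjoint.

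Define $|Y|=N_l$ if $x_l<|X|\le N_l$ for some $l$, and $|Y|=|X|$ otherwise. Give $Y$ an independent symmetric sign. Then $G=\mathcal L(Y)$ is symmetric and non-degenerate, and it satisfies (1.11).

Fix $l$, and write $n=n_l$ and $d=1+nD(G,x_l)$. On the event $|X|\le x_l$ we have $|Y|\le N_{l-1}|X|$. Therefore $D(G,x_l)\le N_{l-1}^2D(F,x_l)\le N_{l-1}^2D(F,y_l)$, and
$$
x_ld\le N_{l-1}^3R_n(F)\le\frac1{l\,r_n}.\tag{2.15}
$$
Let $Y_1,\dots,Y_n$ be independent copies of $Y$, and set
$$
S'=\sum_iY_i\,\mathbf I\{|Y_i|\le x_l\},\qquad S''=\sum_i\operatorname{sign}(Y_i)\,\mathbf I\{|Y_i|=N_l\}.
$$
Then $\mathbf ES'^2\le x_l^2d$ and $\mathbf ES''^2\le d$. By Chebyshev's inequality and the union bound, with probability at least $1/4$ we have simultaneously
$$
\max_i|Y_i|\le N_l,\qquad|S'|\le2x_l\sqrt d,\qquad|S''|\le2\sqrt d .
$$
The variable $|Y|$ takes no values in $(x_l,N_l)$. So on this event $\sum Y_i=S'+N_lS''$, with $S''$ an integer. The possible values are covered by at most
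$$
(4x_l\sqrt d+1)(4\sqrt d+1)\le25x_ld
$$
unit intervals. By (2.15), $Q(G^n,1)\ge1/(100x_ld)\ge l\,r_n/100$. Letting $l\to\infty$ completes the proof. $\square$

*Proof of Corollary 2.* Put $\beta_n=\sqrt{nv(\sqrt n)}=n\sqrt{D(F,\sqrt n)}$. In view of (1.2) and (1.8), we must show that (1.12) is equivalent to
$$
\liminf_{n\to\infty}\beta_n\,Q(F^n,1)>0.\tag{2.16}
$$
Truncation at $x$ and Chebyshev's inequality give $Q(F^n,2x)\ge1-nD(F,x)$. By (2.1),
$$
Q(F^n,1)\ge\frac1{4x}\qquad\text{if }x\ge1\text{ and }nD(F,x)\le\tfrac14.\tag{2.17}
$$
If $v$ is bounded, then (1.12) is trivial, and (2.16) follows from (2.17) with $x=c(F)\sqrt n$. We may therefore assume that $v(x)\to\infty$.

Suppose that $v(x\sqrt{v(x)})\le Av(x)$ for large $x$. Apply this at $x=\beta_n$ and at $x=\sqrt n$. For large $n$ we have $\sqrt{v(\beta_n)}\ge2A$, and so
$$
v(2A\beta_n)\le Av(\beta_n)\le A^2v(\sqrt n).
$$
This means that $nD(F,2A\beta_n)\le1/4$. Now (2.17) gives (2.16).

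Conversely, assume (2.16). By (1.10), there is $A\ge1$ with $R_n(F)\le A\beta_n$ for large $n$. A point $x_n$ attaining the minimum in $R_n(F)$ then satisfies
$$
x_n\le A\beta_n,\qquad nv(x_n)/x_n\le A\beta_n.\tag{2.18}
$$
Multiplying these inequalities gives $v(x_n)\le A^2v(\sqrt n)$. Squaring the second gives
$$
v(x_n)\,D(F,x_n)\le A^2D(F,\sqrt n).
$$
The right side tends to zero, and the left side is at least $v(1)^2x_n^{-2}$. Hence $x_n\to\infty$, and $v(x_n)>A^2$ for large $n$. For such $n$ we get $D(F,x_n)<D(F,\sqrt n)$, so $x_n>\sqrt n$. The second inequality in (2.18) now yields $\beta_n\le Ax_n$. Since $v(tx)\le t^2v(x)$ for $t\ge1$,
$$
v(\beta_n)\le A^2v(x_n)\le A^4v(\sqrt n).
$$
For large $x$, choose $n$ with $x\le\sqrt n\le2x$. Then $v(x\sqrt{v(x)})\le v(\beta_n)\le4A^4v(x)$, which is (1.12). $\square$
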